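# Iterates of variable metric methods with the nearest extremum search on coercive analytic functions: convergence in the plane and a counterexample in three variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the BFGS method, the DFP method and the other positive definite methods of the Broyden family when every line search ends exactly at the nearest extremum. For a real analytic function of two variables with a bounded level set, the iterates terminate at or converge to a stationary point. In three variables this is false. There are a nonnegative coercive polynomial, whose minimizers form a circle, and an open set of starting points and starting matrices for which the iterates accumulate at every point of the circle. The function values and the gradients nevertheless tend to zero.

**MSC:** 65K05, 90C53, 37N40

**Keywords:** nearest extremum • exact line search • BFGS method • analytic function • convergence of iterates

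## 1. Introduction

This paper asks whether the iterates of a quasi-Newton method must converge when each step stops at the nearest extremum along the search direction. The step rule goes back to Curry [3]. Tseng [16] computed such a point by means of linear bounding functions, and Śmietański [15] treated the semismooth case. A stated motivation of [15] is the line search in multidimensional methods, and its main conclusion is that the nearest extremum depends predictably on the starting point. We examine how much of this predictability the multidimensional method inherits.

The natural setting is that of real analytic functions. For functions that are only finitely smooth, even convex ones, steepest descent with exact searches need not converge (Bolte and Pauwels [2]). For analytic functions, Łojasiewicz [8] proved that every bounded gradient trajectory has a limit. Absil, Mahony and Andrews [1] extended this to line search methods satisfying the Wolfe conditions and an angle condition. Their theorem covers quasi-Newton methods whose matrices have bounded condition numbers, but the usual updates provide no such bound.

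For nonconvex functions of two variables with bounded level sets, Powell [13] proved that the gradients generated by the DFP method are not bounded away from zero if each search finds the first local minimizer. Pu and Yu [14] showed that, with exact searches, the limit is stationary *if* the iterates converge. Examples of divergence are due to Powell [12], Dai [4, 5], Mascarenhas [10, 11] and, recently, Diao [6]. The closest to ours are [5] and [11]. The function in [5] is a polynomial, but its level sets are unbounded. The function in [11] has bounded level sets, but it is obtained by Whitney extension, and Mascarenhas questions whether bounded level sets can be arranged for an analytic example. In both papers the iterates approach a polygon on which the function is constant. An analytic function with a bounded level set has no such polygon in that set, so a different mechanism is needed.

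We determine the dimensions in which convergence holds for analytic functions with a bounded level set. In the plane the iterates always converge (Theorem 4.1). In three variables they can wind forever around the circle of minimizers of a coercive polynomial, and this happens for an open set of initial data (Theorem 4.2). Divergent runs then exist in every higher dimension. Unlike in [5, 11], the steps and the gradients in our example tend to zero. It is the convergence of the iterates, that is, the analogue of the theorem of Łojasiewicz, that fails.

## 2. Preliminaries

Let $f:R^n\to R$ be real analytic and let the level set $\{x: f(x)\le f(x_0)\}$ be bounded. We write
$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \sigma_k=s_k^Ty_k .$$
When only one step is considered, we drop the index $k$ and replace $k+1$ by $+$.

**Definition 2.1.**
Let $d$ be a descent direction at $x$ and let $\varphi(t)=f(x+td)$. A number $t>0$ is a *nearest extremum step* if $\varphi'(t)=0$ and $\varphi$ is nonincreasing on $[0,t]$.

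Both the first stationary point and the first local minimizer of $\varphi$ qualify. If the first stationary point is a nondegenerate minimizer, it is the only such step.

**Definition 2.2.**
*Algorithm VM* starts from $x_0$ and a symmetric positive definite matrix $B_0$. It stops if $g_k=0$. Otherwise it makes a nearest extremum step along $-B_k^{-1}g_k$ and sets
$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{\sigma}+\omega\Big(\frac y\sigma-\frac{Bs}{s^TBs}\Big)\Big(\frac y\sigma-\frac{Bs}{s^TBs}\Big)^T, \tag{1}$$
where $\omega=\omega_k$ is any number for which $B_+$ is positive definite.

The choices $\omega=0$ and $\omega=s^TBs$ give the BFGS and DFP methods. The algorithm is invariant under affine changes of variables and positive scalings of $f$, if $B$ is transformed like a Hessian.

Since $g_+^Ts=0$ and $Bs$ is parallel to $g$, we have $\sigma=-g^Ts>0$ and $Bs/(s^TBs)=-g/\sigma$. So the last term of (1) is a multiple of $g_+g_+^T$. This is the basis of Dixon's theorem [7] that the iterates do not depend on $\omega_k$. We need it in the following form.

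**Lemma 2.1.**
*Let $n=3$ and let $B=YY^T+ZZ^T+\beta gg^T$ be positive definite, where $Y,Z\in R^3$. Then $s$ is orthogonal to $Y$ and $Z$. If $g_+$ is a nonzero multiple of $Y+tZ$, then for some $\beta_+$*
$$B_+=Y_+Y_+^T+Z_+Z_+^T+\beta_+g_+g_+^T,\qquad Y_+=\frac{y}{\sqrt\sigma},\qquad Z_+=\frac{Z-tY}{\sqrt{1+t^2}} .$$

*Proof.* If $d\ne0$ is orthogonal to $Y$ and $Z$, then $Bd=\beta(g^Td)g$. Hence $s$ is parallel to $d$, and $Bss^TB/(s^TBs)=\beta gg^T$. It remains to insert into (1) the identity
$$YY^T+ZZ^T=Z_+Z_+^T+\frac{(Y+tZ)(Y+tZ)^T}{1+t^2}. \qquad\square$$

We also use the centre manifold theorem for maps, which need not be invertible.

**Theorem 2.1 (see Marsden and McCracken [9, Section 2]).**
*Let $P$ be a $C^\infty$ map defined near a fixed point in a Euclidean space, and let its derivative there have spectral radius $1$. Then there is a $C^4$ manifold through the fixed point, tangent to the generalized eigenspace of the eigenvalues of modulus $1$, such that $P$ maps all its points near the fixed point into the manifold.*

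## 3. The model valley

We first study a recursion that will describe our example on a small scale. It is the planar method for the function $V(v-u^2/2)-\lambda u-\vartheta v$, written in coordinates that move along the parabola $v=u^2/2$. As in [11, 12], we look for an orbit that is periodic up to a symmetry. Here the symmetry is a shear, and the orbit travels.

**Definition 3.1.**
A *state* is a pair $(X,\Theta)$ with $X=(w,b,\eta,\chi)$ and $\Theta=(\lambda,\vartheta,\mu)$. Given a polynomial $V$, put
$$\varphi(u)=V(w+bu-u^2/2)-(\lambda+\vartheta b)u .$$
Let $\delta$ be the zero of $\varphi'$ nearest to $0$ on the side on which $\varphi$ decreases, and let $\sigma=-\delta\varphi'(0)$. The *model map* $\Phi_0$ is given, where these expressions make sense, by
$$\begin{gathered}
w_+=w+b\delta-\frac{\delta^2}2,\qquad b_+=\frac{\delta V'(w)}{V'(w_+)-V'(w)},\qquad \eta_+=\frac{V'(w_+)-V'(w)}{\sqrt\sigma},\\
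\chi_+=0,\qquad \lambda_+=\lambda+\vartheta\delta,\qquad \vartheta_+=\vartheta,\qquad\mu_+=\mu .
\end{gathered}\tag{2}$$

Put
$$m=V'(w)-\vartheta,\qquad p=\lambda/m,\qquad e=b-p,\qquad a=-e/p .$$
The equation $\varphi'(\delta)=0$ reads $m_+(b-\delta)=\lambda_+$. Substitution into (2) gives
$$\delta=b-p_+,\qquad p_+^2+2w_+=b^2+2w,\qquad e_+=\frac{em}{m_+-m}, \tag{3}$$
$$a_+=\frac{a}{\lambda_+/\lambda-p_+/p},\qquad \sigma=\lambda a\delta,\qquad \eta_+^2=\frac{\lambda a}{e_+^2\delta}. \tag{4}$$

We now write down a solution of period three with $\lambda=1$ and $\vartheta=\chi=0$. Indices are taken modulo $3$. Let
$$p_0=-3,\qquad p_1=\frac{\sqrt{97}-11}2,\qquad p_2=-2,\qquad q_k=\frac{p_{k+1}}{p_k-p_{k+1}} .$$
Since $p_1^2+11p_1+6=0$, we have $q_0q_1q_2=1$. Define
$$e_0=-\frac{2(p_0+q_0p_1+q_0q_1p_2)}{1+q_0^2+q_0^2q_1^2},\qquad e_{k+1}=q_ke_k,$$
$$b_k=p_k+e_k,\qquad \delta_k=b_k-p_{k+1},\qquad a_k=-e_k/p_k .$$
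The choice of $e_0$ gives $\sum e_k(e_k+2p_k)=0$, that is, $\sum(b_k^2-p_{k+1}^2)=0$. Hence the sequence defined by $w_0=0$ and $w_{k+1}=w_k+(b_k^2-p_{k+1}^2)/2$ is periodic. We note that
$$\sum\delta_k=\sum e_k,\qquad q_k\delta_k=b_{k+1}.$$

**Table 1.** The cycle. The entries are rounded values of the exact numbers just defined. Every inequality taken from them has a margin far larger than the rounding error.

| $k$ | $p_k$ | $q_k$ | $e_k$ | $b_k$ | $\delta_k$ | $a_k$ | $w_k$ |
|---|---|---|---|---|---|---|---|
| 0 | −3 | 0.2374 | 4.2313 | 1.2313 | 1.8069 | 1.4104 | 0 |
| 1 | −0.5756 | −1.4041 | 1.0045 | 0.4290 | 2.4290 | 1.7453 | 0.5924 |
| 2 | −2 | −3 | −1.4104 | −3.4104 | −0.4104 | −0.7052 | −1.3156 |

As $a_k\delta_k>0$, we may put
$$\eta_{k+1}=\frac{1/p_{k+1}-1/p_k}{\sqrt{a_k\delta_k}}\neq0,\qquad X_k=(w_k,b_k,\eta_k,0).$$

**Lemma 3.1.**
*For every $\gamma>0$ there is a polynomial $V$, positive on $R$, such that*
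$$V'(w_k)=1/p_k,\qquad V''(w_k)=-\gamma/p_k\qquad(k=0,1,2), \tag{5}$$
*and such that, at the state $(X_k,(1,0,\mu))$, Definition 3.1 gives $\delta=\delta_k$ with $\varphi''(\delta_k)>0$. Consequently, $\Phi_0$ is analytic near these three states and permutes them cyclically.*

*Proof.* Let $\hat w=b_0^2/2\approx0.758$, so that $w_2<w_0<w_1<\hat w$. In addition to (5) we require:

- (a) $V'<0$ on $[w_2,\hat w]$;
- (b) $V''>0$ on $[w_2,w_0]\cup[w_1,\hat w]$;
- (c) $-V'(w)\sqrt{b_1^2+2(w_1-w)}<1$ on $[w_0,w_1]$.

A smooth function with these properties exists, because (5) gives $V'(w_2)<V'(w_0)$ and makes the left side of (c) about $0.39$ at $w_0$ and $0.75$ at $w_1$. Conditions (a)–(c) are open in $C^2[w_2,\hat w]$. Polynomial approximation followed by a small Hermite correction therefore gives a polynomial satisfying (5) and (a)–(c). Adding a small positive multiple of a high even power of $\prod_k(w-w_k)$, and then a constant, makes it positive on $R$.

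Put $t=u-b_k$. At the $k$-th state,
$$\varphi'(u)=-tV'(w)-1,\qquad\text{where } w=w_k+(b_k^2-t^2)/2 .$$
This vanishes at $u=\delta_k$, where $t=|p_{k+1}|$ and $w=w_{k+1}$. For $u$ between $0$ and $\delta_k$, the argument $w$ stays in $[w_2,\hat w]$.

Let $k\in\{0,1\}$ and $0\le u<\delta_k$. If $t\le0$, then $\varphi'(u)<0$ by (a). If $t>0$, then $\varphi'(u)<0$ for the following reasons.

- If $w\ge w_1$, which is always so for $k=0$, then $t<|p_1|$, and $-V'(w)\le1/|p_1|$ by (b).
- If $k=1$ and $w_0\le w\le w_1$, then (c) applies.
- If $k=1$ and $w_2<w\le w_0$, then $t<2$, and $-V'(w)<1/2$ by (b).

For $k=2$ and $\delta_2<u\le0$ we have $t>3$ and $w_2\le w<w_0$. Hence $-V'(w)>1/3$ and $\varphi'(u)>0$. Thus $\delta=\delta_k$ in all three cases.

Finally, $\varphi''(\delta_k)=p_{k+1}^2V''(w_{k+1})-V'(w_{k+1})>0$. The last assertion follows from the implicit function theorem and (3). $\square$

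For one step of $\Phi_0$ define
$$\tau=\eta/m_+-\chi,\qquad \Gamma=-\tau\eta .$$
For three consecutive steps, numbered $0,1,2$, define the following functions of the initial state:
$$T=\sum_k\delta_k,\qquad G=\sum_k\Gamma_k,\qquad K=\sum_k(\tau_k^2+2\tau_k\chi_k),\qquad H=\sum_{j<k}\Gamma_j\delta_k-\sum_k\Gamma_kp_{k+1}.$$
On the cycle, $\Gamma_k=-\eta_k^2p_{k+1}>0$. The values $T_*,G_*,K_*$ on the cycle are positive and independent of $\gamma$. We put
$$\mu_*=T_*/G_*,\qquad c=K_*/G_*,\qquad \Theta_*=(1,0,\mu_*).$$

**Lemma 3.2.**
*If $\gamma$ is small enough, the derivative of $\Phi_0^3$ at $(X_0,\Theta_*)$ has the following properties.*

*(i) The subspace $d\Theta=0$ is invariant, and the spectral radius on it is less than $1$. The other three eigenvalues equal $1$.*

*(ii) On the generalized eigenspace of the eigenvalue $1$, with coordinates $d\lambda,d\vartheta,d\mu$, we have*
$$dT=T'd\vartheta,\qquad dG=G'd\vartheta,\qquad dH=H'd\vartheta,\qquad dK=-K_*d\lambda+K'd\vartheta$$
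*for some constants $T',G',H',K'$, and*
$$\mu_*G'-T'+2\mu_*K_*<0. \tag{6}$$

*Proof.* We linearize along the cycle. Put $\nu_k=dp_k/p_k$ and $\alpha_k=da_k/a_k$. By (2) and (5),
$$d\lambda_{k+1}=d\lambda_k+\delta_kd\vartheta,\qquad \gamma\,dw_k=\nu_k-d\lambda_k-p_kd\vartheta,\qquad db_k=b_k\nu_k+e_k\alpha_k .$$
So $(\nu_k,\alpha_k)$ can replace $(dw_k,db_k)$ as coordinates, and (3), (4) give
$$\begin{aligned}
(1+\gamma p_{k+1}^2)\nu_{k+1}&=(1+\gamma b_k^2)\nu_k+\gamma b_ke_k\alpha_k+e_kd\vartheta,\\
\alpha_{k+1}&=\alpha_k+q_k(\nu_{k+1}-\nu_k)-(1+q_k)\delta_kd\vartheta .
\end{aligned}\tag{7}$$
Over one period,
$$\binom{\nu_3}{\alpha_3}=\big(I+\gamma A+O(\gamma^2)\big)\binom{\nu_0}{\alpha_0}+\big(J+O(\gamma)\big)d\vartheta,$$
where
$$A=\begin{pmatrix}0&\sum b_ke_k\\ \sum q_k(b_k^2-p_{k+1}^2)&\sum q_kb_ke_k\end{pmatrix}\approx\begin{pmatrix}0&10.451\\-2.254&-13.799\end{pmatrix},\qquad J=\binom{T_*}{-\sum b_k}\approx\binom{3.825}{1.750}.$$

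(i) The matrix $A$ has negative trace and positive determinant. Hence $I+\gamma A+O(\gamma^2)$ has spectral radius less than $1$ for small $\gamma$. The variables $\eta,\chi$ do not occur on the right of (2), so they contribute two zero eigenvalues. The action on $d\Theta$ is unipotent and does not involve $dX$.

(ii) A solution of the linearized recursion that is defined for all integers $k$ and grows at most linearly belongs, by (i), to the generalized eigenspace of $1$. We exhibit three such solutions.

In the first, only $\mu$ varies. This does not affect $T,G,H,K$.

In the second, $d\lambda_k=1$ and $d\vartheta=\nu_k=\alpha_k=0$. Since $\chi=0$, formula (4) gives
$$\Gamma_{k+1}=-\frac{\lambda_k}{\lambda_{k+2}}\,\frac{a_kp_{k+2}}{e_{k+1}^2\delta_k},\qquad \tau_k^2=-\frac{\Gamma_kp_{k+1}}{\lambda_{k+1}}. \tag{8}$$
Hence $dT=dG=dH=0$ and $dK=-K_*$.

In the third, $d\vartheta=1$, $d\lambda_0=0$, and $(\nu_k,\alpha_k)$ is the periodic solution of (7). For every $k$,
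$$(\nu_k,\alpha_k)=\gamma^{-1}(\bar\nu,\bar\alpha)+O(1),\qquad (\bar\nu,\bar\alpha)^T=-A^{-1}J\approx(3.017,\,-0.366)^T .$$
By (3) and (8), up to terms that stay bounded as $\gamma\to0$,
$$\frac{d\delta_k}{\delta_k}=\frac{\bar\nu+\bar\alpha e_k/\delta_k}{\gamma},\qquad \frac{T'}{T_*}=\frac{\bar\nu+\bar\alpha}{\gamma},\qquad \frac{d\Gamma_{k+1}}{\Gamma_{k+1}}=-\frac{2\bar\nu+\bar\alpha(1+e_k/\delta_k)}{\gamma}.$$
All $\Gamma_k$ are positive, and $e_k/\delta_k<4$. Therefore
$$\frac{G'}{G_*}-\frac{T'}{T_*}\le\frac{-3\bar\nu+6|\bar\alpha|}{\gamma}+O(1)\le-\frac6\gamma+O(1).$$
The left side of (6) equals $T_*(G'/G_*-T'/T_*+2c)$, which is negative for small $\gamma$. $\square$

From now on $\gamma$ and $V$ are fixed as in Lemmas 3.1 and 3.2.

## 4. The algorithm and its convergence

We begin with the plane.

**Theorem 4.1.**
*Let $f:R^2\to R$ be real analytic and let $\{f\le f(x_0)\}$ be bounded. Then algorithm VM either stops at a stationary point or generates a sequence converging to a stationary point.*

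*Proof.* Suppose that the run is infinite, and let $f^*=\lim f(x_k)$. The set $\{f=f^*\}$ contains no segment, since by analyticity it would then contain a line. On $[x_k,x_{k+1}]$ we have $f^*<f\le f(x_k)$. By compactness, $s_k\to0$. So the set $\Omega$ of accumulation points is compact and connected.

Call a point $\bar x\in\{f=f^*\}$ *regular* if $f-f^*=\pm\psi^j$ near $\bar x$, where $j\ge1$, $\psi$ is analytic and $\nabla\psi(\bar x)\ne0$. The nonregular points are isolated. Indeed, factor the germ of $f-f^*$ into powers of distinct irreducible germs. In suitable coordinates the product of these irreducible germs is, up to a unit, a Weierstrass polynomial whose discriminant is not identically zero. Its zeros in a punctured neighbourhood are therefore simple.

Let $\bar x$ be regular. Choose orthogonal coordinates $(u,v)$ with $\psi_u(\bar x)=0$. Choose a closed disc $D$ centred at $\bar x$ on which the ratio of any two values of $\psi_v$ lies in $(0,3/2]$. On $D$ put $\xi=\psi_u/\psi_v$. For iterates in $D$ write
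$$g_k=M_k(\xi_k,1)^T,\qquad \xi_k=\xi(x_k),\qquad E_k=\xi_{k+1}-\xi_k .$$
Here $E_k\neq0$, because $g_k^Ts_k<0=g_{k+1}^Ts_k$. Along a step within $D$, the function $\psi$ keeps its sign and $|\psi|$ decreases. Thus $0<M_{k+1}/M_k\le3/2$.

Since $B_{k+1}s_k=y_k$ and $g_{k+1}^Ts_k=0$, we have $s_{k+1}^Ty_k=0$. In the plane this makes $g_{k+2}$ parallel to $g_{k+1}-g_k$, a relation also used by Powell [13]. For three consecutive iterates in $D$ it reads
$$\frac{E_k}{E_{k+1}}=\frac{M_{k+1}}{M_k}-1\in(-1,\tfrac12]. \tag{9}$$
For every $q\in(-1,\frac12]$, the map $t\mapsto1+qt$ sends $[-1,2]$ into itself. By induction, if $x_k,\dots,x_l\in D$, then $(E_k+\dots+E_{l-1})/E_{l-1}\in[-1,2]$. Hence
$$|\xi_l-\xi_k|\le2|\xi_l-\xi_{l-1}|. \tag{10}$$

Suppose that $\Omega$ has more than one point, so that it is uncountable. On each regular arc of $\{f=f^*\}$ the zeros of the curvature are isolated, since there are no segments. We can therefore take a regular point $\bar x\in\Omega$ with $\psi_{uu}(\bar x)\neq0$. Shrink $D$ so that $(\psi,\xi)$ is injective on $D$ and $\Omega\not\subset D$.

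There are indices $k_i<l_i$, tending to infinity, such that $x_{k_i},\dots,x_{l_i}\in D$, $x_{k_i}\to\bar x$, and $x_{l_i}$ tends to a point $\hat x\in\partial D$. Then $\psi(\hat x)=\psi(\bar x)=0$, and (10) gives $\xi(\hat x)=\xi(\bar x)$. This contradicts injectivity, so the iterates converge.

If their limit were nonstationary, it would be regular with $j=1$. By (9), $|E_k|$ would then eventually increase, although $E_k\to0$. $\square$

We now turn to three variables. Write $x=(x^1,x^2,z)$ and $h=\big(1-(x^1)^2-(x^2)^2\big)/2$. For an even integer $N\ge\max\{8,2\deg V\}$ define
$$f(x)=z^{N+2}\,V\!\Big(\frac h{z^2}\Big)+\frac{z^N}{c}+h^N. \tag{11}$$
This is a nonnegative coercive polynomial. It vanishes exactly on the circle $\mathcal S=\{h=z=0\}$.

**Theorem 4.2.**
*For every sufficiently large even $N$ there is a nonempty open set of pairs $(x_0,B_0)$, with $B_0$ symmetric positive definite, for which algorithm VM applied to (11) never stops and has the following properties.*

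*(i) On every search ray the first stationary point is a nondegenerate minimizer, so every step is uniquely determined.*

*(ii) The distance from $x_k$ to $\mathcal S$ is of exact order $k^{-1/2}$. In particular, $f(x_k)\to0$ and $g_k\to0$.*

*(iii) The accumulated polar angle of $x_k$ is of exact order $k^{1/2}$, and every point of $\mathcal S$ is an accumulation point of $\{x_k\}$.*

In the example, the matrix $B_k$ confines the steps to a slightly inclined plane, within which the iterates follow the cycle of Section 3. A fixed plane would not allow descent all the way around the circle. The updates, however, slowly turn the plane together with the iterates, and inequality (6) makes this motion stable.

We first introduce coordinates. Put $\kappa=c/N$. For $x=(R\cos\theta,R\sin\theta,z)$ with $R,z>0$, put
$$\varepsilon=z^2,\qquad w=h/\varepsilon,\qquad S=\begin{pmatrix}-z\sin\theta&-z^2\cos\theta&0\\ z\cos\theta&-z^2\sin\theta&0\\0&0&\kappa z^3\end{pmatrix}.$$
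Thus $R=\sqrt{1-2\varepsilon w}$. Let $\hat g=z^{-N-2}S^T\nabla f(x)$. We say that a pair $(x,B)$ with $B$ positive definite *has the state* $(X,\Theta)$, where $\mu>0$, if for some $\beta$
$$z^{-N-2}S^TBS=YY^T+\frac{\Lambda\Lambda^T}{\varepsilon\mu}+\beta\hat g\hat g^T, \tag{12}$$
where
$$\Lambda=(\lambda,\vartheta,1)^T,\qquad Y=\eta(-b,1,0)^T+\chi\Lambda .$$

**Lemma 4.1.**
*There is a map $\Phi(X,\Theta;\varepsilon,\kappa)$, independent of $N$ and analytic near the three points $(X_k,\Theta_*;0,0)$, with the following properties.*

*(i) $\Phi(\,\cdot\,;0,\kappa)=\Phi_0$.*

*(ii) Let $\kappa=c/N$ be small, let $0<z<z_0(N)$, and let $(x,B)$ have a state near $(X_k,\Theta_*)$. Then the first stationary point on the search ray is a nondegenerate minimizer. The next pair has a state within $\kappa\varepsilon^2$ of $\Phi(X,\Theta;\varepsilon,\kappa)$. The numbers $(\theta_+-\theta)/z$ and $(z-z_+)/(\kappa z^3)$ are arbitrarily close to $\delta_k$ if the neighbourhood and $z_0(N)$ are small enough.*

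*(iii) For fixed $\varepsilon,\kappa$, the $\Theta$-component of the third iterate $P=\Phi^3$ is*
$$(\lambda+\vartheta T+\varepsilon\mathcal A,\ \ \vartheta+\varepsilon\mathcal B,\ \ \mu+\varepsilon\mathcal C), \tag{13}$$
*where $\mathcal A,\mathcal B,\mathcal C$ are analytic and, at $\varepsilon=\kappa=0$,*
$$\begin{aligned}
\mathcal A&=\mu H-\lambda T^2/2+O(\vartheta),\\
\mathcal B&=\mu G-\lambda T-\vartheta T^2/2,\\
\mathcal C&=\mu(\mu K-c\lambda T)+O(\vartheta).
\end{aligned} \tag{14}$$

*Proof.* At first we omit the term $h^N$ from (11). The point $x+S(u,v,\zeta)^T$ has height $rz$ and polar angle $\theta+\Delta$, and its value of $w$ is $\tilde w$, where
$$r=1+\kappa\varepsilon\zeta,\qquad \tan\Delta=\frac{zu}{R-\varepsilon v},\qquad \tilde w=\frac{w+Rv-u^2/2-\varepsilon v^2/2}{r^2}. \tag{15}$$
The increment of the objective, divided by $z^{N+2}$, is
$$\hat f(u,v,\zeta)=r^{N+2}V(\tilde w)-V(w)+\frac{r^N-1}{c\varepsilon}.$$
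We interpret $r^N$ as $\exp\big(c\kappa^{-1}\log(1+\kappa\varepsilon\zeta)\big)$. This is analytic near $\varepsilon=\kappa=0$ and equals $1+c\varepsilon\zeta+O(\varepsilon^2)$. Hence $\hat f$ is analytic there too, and
$$\hat f=V(w+v-u^2/2)-V(w)+\zeta\qquad\text{at }\varepsilon=0 .$$

By (12) and Lemma 2.1, the search line consists of the points $u(1,b,-\lambda-\vartheta b)$. At $\varepsilon=0$, the restriction of $\hat f$ to this line is the function $\varphi$ of Definition 3.1, up to a constant. By Lemma 3.1, its first stationary point in the descent direction persists as a nondegenerate minimizer and depends analytically on all the data. We evaluate (15) at this point, so that $w_+=\tilde w$.

The new gradient of $\hat f$ is orthogonal to the step, so it is a combination of $Y$ and $\Lambda$. At $\varepsilon=0$ it equals
$$m_+(-b,1,0)^T+\Lambda=\frac{m_+}{\eta}(Y+\tau\Lambda).$$
For small $\varepsilon$ it is therefore a nonzero multiple of $Y+\tilde\tau\Lambda$, where $\tilde\tau=\tau+O(\varepsilon)$ is analytic.

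In passing to the coordinates attached to $x_+$, a normalized matrix $\hat B$ becomes $r^{-N-2}L\hat BL^T$, where
$$L=(S^{-1}S_+)^T=\begin{pmatrix}r\cos\Delta&rz^{-1}\sin\Delta&0\\-r^2z\sin\Delta&r^2\cos\Delta&0\\0&0&r^3\end{pmatrix}.$$
The entries of $L$ are analytic in $\varepsilon$, because $\Delta/z$ is.

Apply Lemma 2.1 with $Z=\Lambda/\sqrt{\varepsilon\mu}$ and $t=\tilde\tau\sqrt{\varepsilon\mu}$. Let $\hat y$ and $\hat\sigma$ denote $y$ and $\sigma$ for the function $\hat f$. Since $\varepsilon_+=r^2\varepsilon$, the new pair has the form (12) with
$$Y_+=r^{-N/2-1}\frac{L\hat y}{\sqrt{\hat\sigma}},\qquad \Lambda_+=\frac{L(\Lambda-\varepsilon\mu\tilde\tau Y)}{r^3(1-\varepsilon\mu\tilde\tau\chi)},\qquad \mu_+=\mu r^{N-6}\frac{1+\varepsilon\mu\tilde\tau^2}{(1-\varepsilon\mu\tilde\tau\chi)^2}. \tag{16}$$
These formulas define $\Phi$. At $\varepsilon=0$ we have
$$L\hat y=\big(-\delta V'(w),\ V'(w_+)-V'(w),\ 0\big)^T,\qquad L\Lambda=(\lambda+\vartheta\delta,\ \vartheta,\ 1)^T,$$
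which proves (i). In particular $\eta_+\ne0$, so $b_+$ is analytic as well.

For fixed $N$, the omitted term changes $\hat f$ by $O(z^{N-2})$ in the $C^2$ norm on bounded sets. It changes the step and the quantities (16) by the same order. As $N\ge8$, the resulting error is less than $\kappa z^4$ for small $z$. Together with (15), this proves (ii).

The form (13) follows from (i). At $\kappa=0$ we have $r=1$ and $r^N=\exp(c\varepsilon\zeta)$, and
$$\Lambda_+=L\big(\Lambda+\varepsilon\mu\Gamma(-b,1,0)^T\big)+O(\varepsilon^2).$$
In terms of the quantities of the model map, (16) therefore gives
$$\begin{aligned}
\lambda_+&=\lambda+\vartheta\delta-\varepsilon(\lambda\delta^2/2+\mu\Gamma p_+)+O(|\varepsilon\vartheta|+\varepsilon^2),\\
\vartheta_+&=\vartheta+\varepsilon(\mu\Gamma-\lambda\delta-\vartheta\delta^2/2)+O(\varepsilon^2),\\
\mu_+&=\mu+\varepsilon\mu\big(\mu(\tau^2+2\tau\chi)-c\lambda\delta\big)+O(|\varepsilon\vartheta|+\varepsilon^2).
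\end{aligned}$$
Composing three such steps and using $\sum_k\delta_k^2/2+\sum_{j<k}\delta_j\delta_k=T^2/2$, we obtain (14). $\square$

Regard $\varepsilon$ and $\kappa$ as two further variables that $P$ leaves unchanged. By Lemma 3.2(i) and Theorem 2.1, $P$ has a locally invariant $C^4$ graph
$$X=F(\Theta,\varepsilon,\kappa)$$
through $(X_0,\Theta_*,0,0)$. Let $\bar P(\Theta;\varepsilon,\kappa)$ be the restriction of (13) to this graph. The derivatives of $T,G,H,K$ with respect to $\Theta$ along the graph, at this point, are those of Lemma 3.2(ii).

**Lemma 4.2.**
*For small $\varepsilon,\kappa$ the map $\bar P$ has a fixed point $\bar\Theta(\varepsilon,\kappa)$ of class $C^4$, with $\bar\Theta(0,0)=\Theta_*$ and second component $O(\varepsilon)$. There is a constant $c_0>0$ such that, for small $\kappa$ and small $\varepsilon>0$, the derivative of $\bar P$ at this point has spectral radius at most $1-c_0\varepsilon$.*

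*Proof.* At $(\Theta_*,0,0)$ the functions $\vartheta T+\varepsilon\mathcal A$, $\mathcal B$ and $\mathcal C$ vanish, by the choice of $\mu_*$ and $c$. By (14) and Lemma 3.2(ii), their Jacobian with respect to $\Theta$ is
$$\begin{pmatrix}0&T_*&0\\-T_*&\mu_*G'-T'-T_*^2/2&G_*\\-2\mu_*^2K_*&\ast&\mu_*K_*\end{pmatrix}, \tag{17}$$
where the entry $\ast$ plays no role. Its determinant is $-T_*^2\mu_*K_*\neq0$. The implicit function theorem gives $\bar\Theta$, whose second component is $-\varepsilon\mathcal A/T$.

Let $M=D\bar P(\bar\Theta)-I$. In what follows, $o(1)$ refers to $(\varepsilon,\kappa)\to(0,0)$. Since $\vartheta=O(\varepsilon)$ and $\partial T/\partial\lambda=o(1)$ at the fixed point, the first row of $M$ is
$$\big(\varepsilon(-T_*^2/2+o(1)),\ \ T_*+o(1),\ \ O(\varepsilon)\big).$$
The other two rows, divided by $\varepsilon$, tend to those of (17). Hence the eigenvalues $t_1,t_2,t_3$ of $M$ satisfy
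$$\begin{aligned}
t_1+t_2+t_3&=\varepsilon\big(\mu_*G'-T'-T_*^2+\mu_*K_*+o(1)\big),\\
t_1t_2+t_1t_3+t_2t_3&=\varepsilon\big(T_*^2+o(1)\big),\\
t_1t_2t_3&=-\varepsilon^2\big(T_*^2\mu_*K_*+o(1)\big).
\end{aligned}$$
After division by $\sqrt\varepsilon$, the eigenvalues therefore tend to $iT_*$, $-iT_*$ and $0$. Number them in this order. Then $t_2=\bar t_1$ and
$$t_1t_2=\varepsilon(T_*^2+o(1)),\qquad t_3=-\varepsilon(\mu_*K_*+o(1)).$$
It follows that
$$|1+t_1|^2=1+t_1+t_2+t_1t_2=1+\varepsilon\big(\mu_*G'-T'+2\mu_*K_*+o(1)\big).$$
Inequality (6) completes the proof. $\square$

*Proof of Theorem 4.2.* In the actual iteration, $\varepsilon$ changes slowly. We show that the state follows the fixed point of Lemma 4.2.

*Step 1: coordinates.* In the variables $\tilde\Theta=(\lambda,\vartheta/z,\mu)$, with $z$ fixed and $\varepsilon=z^2$, the map $\bar P$ becomes
$$\tilde\Theta\mapsto\tilde\Theta+z\,\mathcal E(\tilde\Theta,z,\kappa),\qquad \mathcal E=\big((\vartheta/z)T+z\mathcal A,\ \mathcal B,\ z\mathcal C\big).$$
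The function $\mathcal E$ and the fixed point $\tilde\Theta_*(z,\kappa)$ are of class $C^4$, including at $z=0$. The second component of $\tilde\Theta_*$ is $O(z)$. At $z=\kappa=0$, the derivative of $\mathcal E$ at the fixed point is
$$\begin{pmatrix}0&T_*&0\\-T_*&0&G_*\\0&0&0\end{pmatrix},$$
which has the simple eigenvalues $\pm iT_*$ and $0$.

Hence there is an invertible real matrix $Q(z,\kappa)$, of class $C^1$ near $(0,0)$, that reduces the derivative of $\mathcal E$ at the fixed point to a multiple of a plane rotation and a scalar block. In this basis the Euclidean norm of $I+zD\mathcal E$ equals its spectral radius, which is at most $1-c_0z^2$. Put
$$W=Q(z,\kappa)^{-1}\big(\tilde\Theta-\tilde\Theta_*(z,\kappa)\big),\qquad U=X-F(\Theta,z^2,\kappa).$$
By invariance of the graph and Lemma 3.2(i), there is a norm in which $P$ contracts $U$ by a factor $\rho<1$ near $(X_0,\Theta_*,0,0)$. We use this norm for $U$.

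*Step 2: an invariant region.* Let $|W|\le z$ and $|U|\le z^2$, so that $\vartheta=O(z^2)$. In this step the subscript $+$ refers to three iterations of the algorithm. The constants do not depend on $N$, provided that $N$ is large and $z<z_0(N)$.

During these iterations $\varepsilon$ changes by $O(\kappa z^4)$. By Lemma 4.1(ii), the new state is therefore $P(X,\Theta;z^2,\kappa)+O(\kappa z^4)$, and
$$\frac{T_*}2\le\frac{z-z_+}{\kappa z^3}\le2T_*,\qquad \frac{T_*}2\le\frac{\theta_+-\theta}{z}\le2T_*. \tag{18}$$
For some constant $C\ge2T_*$ we obtain
$$|U_+|\le\rho|U|+C\kappa z^4, \tag{19}$$
$$|W_+|\le(1-c_0z^2)|W|+C\big(z|W|^2+z|U|+\kappa z^3\big). \tag{20}$$
The three error terms in (20) arise as follows.

- The term $z|W|^2$ is the Taylor remainder of $z\mathcal E$.
- The term $z|U|$ comes from replacing $X$ by $F$ in (13).
- The term $\kappa z^3$ covers the error $O(\kappa z^4)$ in the state, which is divided by $z$ in the second component. It also covers the replacement of $z$ by $z_+$ in $\vartheta/z$, $\tilde\Theta_*$ and $Q$.

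Put $\ell=\min\{1,c_0/(2C)\}$, and take $N$ so large that $3C\kappa<c_0\ell/2$. Consider the region
$$0<z<z_0,\qquad |U|<\kappa z^2,\qquad |W|<\ell z. \tag{21}$$
If $z_0$ is small, then (18) and (19) give $|U_+|<\kappa z_+^2$ in this region. Moreover, (18) and (20) give
$$|W_+|<\ell z-\tfrac12c_0\ell z^3+2C\kappa z^3<\ell z-C\kappa z^3\le\ell z_+ .$$
So (21) is preserved by three iterations. A run that starts there never stops, and Lemma 4.1(ii) gives assertion (i).

*Step 3: the asymptotics.* By (18), every three iterations increase $z^{-2}$ by an amount lying between two positive constants. Hence $z_k$ is of exact order $k^{-1/2}$. Since $h=O(z^2)$, this proves (ii).

The second part of (18) shows that $\theta_k$ is of exact order $k^{1/2}$. As $\theta_k\to\infty$ and $\theta_{k+1}-\theta_k\to0$, every angle is a limit point modulo $2\pi$. This proves (iii).

*Step 4: openness.* Take a height and a state satisfying (21), any $\theta$, and any $\beta>0$. The vectors $Y,\Lambda,\hat g$ are independent, because $\eta\ne0$ and the derivative along the search line is nonzero. So (12) defines a pair $(x,B)$ with $B$ positive definite.

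In the original coordinates, (12) is a factorization $B=\mathcal M\mathcal M^T$ in which the last column of $\mathcal M$ is parallel to $\nabla f(x)$. For $(x',B')$ near $(x,B)$, the matrix
$$\mathcal M'=(B')^{1/2}B^{-1/2}\mathcal M$$
is a factor of $B'$ close to $\mathcal M$. Multiplying it on the right by an orthogonal matrix close to $I$, we make its last column parallel to $\nabla f(x')$. The state depends continuously on the point and on the first two columns. Hence $(x',B')$ also has a state satisfying the strict inequalities (21). $\square$

**Corollary 4.1.**
*For every $n\ge3$ there are a nonnegative coercive polynomial on $R^n$ and a starting point for which algorithm VM with $B_0=I$ generates a nonconvergent sequence. For $n=3$ such starting points fill a nonempty open set. In these runs, all steps satisfy the strong Wolfe conditions*
$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$$
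*for every sufficiently small $c_1>0$ and every $c_2\in(c_1,1)$.*

*Proof.* Take a pair $(x_0,B_0)$ from the open set constructed above, and use $B_0^{1/2}x$ as the new variable. This gives the statement for $n=3$. For $n>3$, add the squares of the extra variables and start them at zero. They remain zero throughout.

The second Wolfe condition holds because $g_{k+1}^Ts_k=0$. The ratio $(f(x_k)-f(x_{k+1}))/|g_k^Ts_k|$ stays close to its three positive values on the model cycle, which gives the first. $\square$

## 5. Conclusions

For analytic functions with a bounded level set, the nearest extremum search forces the iterates of the Broyden family to converge in two variables, but not in any higher dimension. In three variables the failure persists under small changes of the starting point and the starting matrix. The accuracy of the univariate solver is not the cause, since every search is exact and ends at a nondegenerate first minimizer.

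The example also shows that the angle condition of [1] cannot simply be dropped for the BFGS and DFP methods. Along our runs, $|g_k|$, $|s_k|$ and $|g_k^Ts_k|$ are of exact order $z_k^{N-1}$, $z_k$ and $z_k^{N+2}$. The cosine of the angle between $s_k$ and $-g_k$ is therefore of exact order $1/k$.

The results concern exact arithmetic, and we have not tried to minimize the degree of (11). Openness is proved only with respect to the initial data and only for $n=3$. We do not decide whether, under the same hypotheses, a run in three or more variables can have a nonstationary accumulation point.
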